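# Conditional Independence Testing for Randomly Oriented Mechanisms: Representation Growth Determines the Rate up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) cannot be tested without restricting the null hypothesis. The usual restrictions make a conditional law estimable, for example from nearest neighbors. This article uses symmetry instead. A compact group acts transitively on the space of the conditioning variable $Z$, which has a bounded density. The mechanism generating $Y$ is an arbitrary measurable kernel composed with one unobserved, uniformly random group element, and error probabilities are averaged over that element. The law of $X$ given $Z$ is arbitrary.

We determine, for every such action, whether CI is testable. Let $N(D)$ count the irreducible representations of dimension at most $D$ that occur in the action. A test with finite-sample level that is consistent against all alternatives with a bounded $Z$-density exists if and only if every $N(D)$ is finite. For binary $X$ and $Y$ with overlap, the smallest detectable average effect lies between $c\,r_n/\log n$ and $C\,r_n$, where

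$$r_n^2=\frac1n+\sup_{D\ge1}\frac{\min\{n,\log N(D)\}}{nD}$$

and the constants do not depend on the group. Random rotations of the sphere in $\mathbb R^d$ give the rate $n^{-1/2}$ uniformly in $d\ge3$, and for $d\ge5$ the law of $Z$ may be arbitrary. When categories are randomly relabelled, detecting a small fixed effect takes order $d$ observations with $d$ binary covariates, while order $\log d$ suffices with ternary ones. Random translations of a torus leave CI untestable.

## 1 Introduction

Given $n$ observations of $(X,Y,Z)$, the CI testing problem is

$$H_0: X\perp\!\!\!\perp Y\mid Z\quad\text{versus}\quad H_1: X\not\!\perp\!\!\!\perp Y\mid Z.$$

Li et al. [1] seek a test for many covariates and few observations that models neither conditional law, does not split the sample, and is consistent against every alternative. Their method resamples $X$ among the $k$ nearest neighbors in $Z$, on the grounds that neighbors have nearly the same conditional law. This reasoning requires smoothness. It also requires close neighbors, which are absent when $n$ points are spread over $d\gg\log n$ dimensions.

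Some assumption is unavoidable. Without one, a test with uniform level has trivial power [2], and a test with pointwise asymptotic level cannot be consistent [3]. In the counterexamples, the laws of $X|Z$ and $Y|Z$ oscillate rapidly in $z$ and do so in step with each other. The principle of independent causal mechanisms treats such alignment as a coincidence. It is commonly formalized by applying a random element of a group to one mechanism [4, 5].

We ask whether excluding this coincidence is enough to make CI testable, with no smoothness and in any dimension. The answer depends on the group through its *representation growth* $N(D)$. The following results concern compact transitive actions, with error probabilities averaged over the random element.

1. **A dichotomy.** When $Z$ has a bounded density, finite-sample level and consistency against all alternatives are compatible exactly when $N(D)<\infty$ for all $D$ (Theorem 6).
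2. **The minimax rate.** For binary variables with overlap and a bounded $Z$-density, the detection radius is $r_n$ up to a factor $\log n$, for every action (Theorem 5). In several main examples the bounds match up to constants.
3. **Arbitrary covariate laws.** For rotations of a sphere with $d\ge5$, and for relabellings of binary covariates, the upper bounds need no assumption on the law of $Z$ (Theorem 7).

## 2 Related Work

### 2.1 CI testing

Model-X tests assume that the law of $X|Z$ is known or accurately estimated [6, 7]. Regression-based tests need the product of two estimation errors to be small [2]. Local sampling and local permutation tests [1, 8, 9, 10] rely on smoothness in $z$, as does the minimax theory of [11]. Topological criteria for testability are given in [12]. With $d$ categorical covariates and no further structure, the sample complexity is exponential in $d$ [13].

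Those guarantees hold at each null distribution in a restricted class. Ours cover all measurable mechanisms, but hold on average over orientations. Neither kind implies the other.

### 2.2 Generic mechanisms and balancing

Random group elements were used in [4, 5] to identify causal direction. We take the model from that work. The effect of independent priors on the propensity score and the outcome regression is discussed in [14, 15]. Shift and spin tests for spatial data [16, 17] use the same randomness, but they must evaluate a transformed map, which scattered observations of a rough function do not allow. We know of no published classification of the groups under which CI becomes testable.

Several tools are borrowed:

- High-dimensional representations force mixing. This is the idea behind quasirandom groups [18].
- Approximate balancing weights come from [19, 20], as does the use of inverse propensity weights to show that balance is achievable.
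- Dimension-free Rademacher chaos bounds for radial kernels appear in [21].
- The lower bound combines Lindeberg's replacement method with the orthogonality argument used for statistical queries [22].

## 3 Balancing Based CI Testing

### 3.1 Modes and the balance norm

Let a compact metrizable group $G$ act continuously and transitively on a compact metric space $\mathcal Z$, with invariant probability measure $\mu$. We write $\|\cdot\|_2$ for the norm of the real space $L^2(\mu)$ and $|\cdot|$ for the Euclidean norm.

A *mode* is an irreducible $G$-invariant subspace of $L^2(\mu)$. By the Peter–Weyl theorem, modes are finite dimensional, consist of continuous functions, and span a dense subspace. Two modes have the same *type* if they are isomorphic as real representations. Modes of different types are orthogonal. Let $N(D)\in[1,\infty]$ be the number of types of dimension at most $D$, and set

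$$r_n^2=\frac1n+\sup_{D\ge1}\frac{\min\{n,\log N(D)\}}{nD}.\tag{1}$$

Let $\Phi_V:\mathcal Z\to\mathbb R^{D}$ list an orthonormal basis of a mode $V$ of dimension $D=D_V$. Then $\Phi_V(Rz)=\pi(R)\Phi_V(z)$ for all $R\in G$, where $\pi$ is an irreducible orthogonal representation. By transitivity, $|\Phi_V(z)|^2=D$ for every $z$.

A type can occur in infinitely many modes, so we discretize. Fix one $\pi$ for each type. Let $\mathcal E_\pi$ be the linear space of continuous maps $\Phi$ satisfying $\Phi(Rz)=\pi(R)\Phi(z)$, with norm $|\Phi(z_0)|/\sqrt D$ at a base point $z_0$. Such a map is determined by $\Phi(z_0)$, so $\dim\mathcal E_\pi\le D$.

A symmetric matrix commuting with $\pi$ is scalar. This has two consequences. Every unit element of $\mathcal E_\pi$ has orthonormal coordinates in $L^2(\mu)$. Also, isomorphisms between modes are multiples of isometries, so every mode of this type has a basis that is a unit element of $\mathcal E_\pi$.

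Choose $1/2$-nets of the unit spheres of $\mathcal E_\pi$ and $\mathbb R^D$, each with at most $5^D$ points. Let $\mathcal A_D$ consist of the functions $\langle a,\Phi\rangle$, where $a$ and $\Phi$ range over these nets and $\pi$ ranges over the types of dimension $D$. It has at most $25^DN(D)$ members, each of unit $L^2$ norm.

Put $H_D=\log N(D)+5D$. Call $D$ *active* if $H_D\le n$, and in that case put $T_D=\sqrt{n/H_D}$. Let $[y]_T$ denote $y$ clipped to $[-T,T]$. The *balance norm* of $w\in\mathbb R^n$ is

$$\|w\|_*=\max\left\{\max_i|w_i|,\ \max_{D\text{ active}}\ \max_{\varphi\in\mathcal A_D}\frac{\big|\sum_iw_i[\varphi(Z_i)]_{T_D}\big|}{\sqrt{nH_D}}\right\}.\tag{2}$$

It depends on the data only through $\boldsymbol Z=(Z_1,\dots,Z_n)$.

### 3.2 The Proposed CI Testing Procedure

Local sampling compares $\boldsymbol X$ with a pseudo-sample $\widetilde{\boldsymbol X}$, and its validity depends on an unobservable total variation distance. We instead calibrate a contrast $w$ by its observable balance norm. Below, $\Lambda\ge1$ is a known upper bound on the density of $Z$.

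**Algorithm 1** Calibration of a contrast

**Input:** Weights $w$ computed from $(\boldsymbol X,\boldsymbol Z)$ and independent randomness, and a fixed function $b$ with values in $[0,1]$.

1. Compute $S=\sum_iw_ib(Y_i)$.
2. Return $p=\min\{1,(30\Lambda nr_n\|w\|_*/S)^2\}$, with $p=1$ if $S=0$.

For real $X$, the nearest-neighbor contrast $w=\boldsymbol X-\widetilde{\boldsymbol X}$ of [1] is an admissible input. Our power guarantees use the following two choices.

**Algorithm 2** Test for $X\in\{0,1\}$ and $Y\in[0,1]$

1. For $x=0,1$, let $u^{(x)}$ minimize $\|u-\mathbf 1\|_*$ over the vectors $u$ that vanish outside $\{i:X_i=x\}$.
2. Put $w=u^{(1)}-u^{(0)}$ and $\widehat\theta=n^{-1}\sum_iw_iY_i$.
3. Apply Algorithm 1 with $b(y)=y$, and reject if $p\le\alpha$.

For $X$ and $Y$ in standard Borel spaces, enumerate the pairs $a_j(x,z)=1_{A}(x)1_{A'}(z)$ and $b_j(y)=1_{A''}(y)$. Here the three sets range over countable generating $\pi$-systems that contain the whole space.

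**Algorithm 3** Omnibus test

1. For $j\le n$, let $w^{(j)}$ be the Euclidean projection of $(a_j(X_i,Z_i))_{i\le n}$ onto $\{w:\|w\|_*\le r_n^{-1/2}\}$.
2. Apply Algorithm 1 to $(w^{(j)},b_j)$ to obtain $p_j$.
3. Reject if $p_j\le2^{-j}\alpha$ for some $j\le n$.

None of these procedures splits the sample or fits a regression function.

## 4 Theoretical Results

All proofs are in the Supplementary Materials.

**Assumption 1 (Random orientation).** The pairs $(X_i,Z_i)$ are i.i.d. One element $R$ is drawn from Haar measure on $G$, independently of them, and is not observed. Given $(\boldsymbol X,\boldsymbol Z,R)$, the $Y_i$ are independent with laws $Q(\cdot\mid X_i,RZ_i)$, where $Q$ is an arbitrary unknown Markov kernel. Under $H_0$, $Q$ does not depend on $x$.

**Assumption 2 (Bounded density).** The law of $Z$ has a density at most $\Lambda$ with respect to $\mu$. The density is otherwise arbitrary and unknown.

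Probabilities include the randomness of $R$. By Markov's inequality, a test of level $\alpha_1\alpha_2$ in this sense has ordinary level $\alpha_1$ outside a set of orientations of Haar measure at most $\alpha_2$. That set may depend on the mechanisms.

The first result says that balancing finitely many functions balances every bounded function in a random orientation.

**Lemma 1.** *Under Assumptions 1 and 2, let $g:\mathcal Z\to[-1,1]$ be measurable and let $w$ be as in Algorithm 1. With the convention $0/0=0$,*

$$E\left(\frac{\sum_iw_ig(RZ_i)}{\|w\|_*}\right)^2\le(28\Lambda nr_n)^2.$$

**Theorem 2 (Level).** *Under Assumptions 1 and 2 and $H_0$, Algorithm 1 satisfies $P(p\le\alpha)\le\alpha$ for all $n$ and $\alpha\in(0,1)$. Hence Algorithms 2 and 3 have level $\alpha$.*

For binary $X$ and $Y\in[0,1]$, let $g_x(z)$ be the mean of $Q(\cdot\mid x,z)$. The average effect is

$$\theta=\int\{g_1(Rz)-g_0(Rz)\}\,P_Z(dz).$$

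It vanishes under $H_0$, and it does not depend on $R$ when $Z\sim\mu$. We say that the model has *overlap* $\eta>0$ if $\eta\le P(X=1\mid Z)\le1-\eta$.

**Theorem 3 (Power).** *Under Assumptions 1 and 2 and overlap $\eta$, Algorithm 2 satisfies, for every $\beta\in(0,1)$,*

$$P(|\widehat\theta-\theta|>Cr_n)\le\beta\qquad\text{and}\qquad P(p>\alpha\text{ and }|\theta|\ge Cr_n)\le\beta.$$

*The constant $C$ depends only on $\alpha,\beta,\eta,\Lambda$.*

**Theorem 4 (Lower bound).** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\varepsilon$, with the following property. Let $n\ge n_0$, $D\le n$ and $\log N(D)\ge14\log n$. Suppose a test has level $\alpha$ for all null models satisfying Assumption 1 with $Z\sim\mu$, binary $X$ and $Y$, and overlap $1/4$. Then its power is at most $\alpha+\varepsilon$ against some binary model satisfying Assumption 1 in which $Z\sim\mu$, $X$ is a fair coin independent of $Z$, and*

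$$|\theta|\ge\frac{c}{\min\{D,\log n\}}\sqrt{\frac{\min\{n,\log N(D)\}}{nD}}.$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Consider all models with binary $X$ and $Y$ and overlap $1/4$ that satisfy Assumptions 1 and 2. The *detection radius* $\delta_n$ is the infimum of those $\delta$ for which some test has level $\alpha$ and satisfies $P(\text{accept and }|\theta|\ge\delta)\le\beta$ in all these models.

**Theorem 5 (Minimax rate).** *There are $c,C,n_0>0$, depending only on $\alpha,\beta,\Lambda$, such that for every compact transitive action and every $n\ge n_0$,*

$$c\max\Big\{\frac1{\sqrt n},\ \frac{r_n}{\log n}\Big\}\le\delta_n\le Cr_n.$$

**Theorem 6 (Dichotomy).** *Let $X$ and $Y$ take values in standard Borel spaces with at least two points each. For a fixed compact transitive action, the following are equivalent.*

1. *$N(D)<\infty$ for every $D$.*
2. *$\delta_n\to0$.*
3. *Some sequence of tests has level $\alpha$ at every $n$ under Assumptions 1 and 2, and has power tending to one under i.i.d. sampling from every fixed conditionally dependent law with a bounded $Z$-density.*

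*When these conditions hold, Algorithm 3 is such a sequence.*

**Remark 1.** The alternatives in statement 3 need no random orientation and no overlap.

**Remark 2.** Formula (1) can be read as follows. A component of $E(X|Z)$ in one of $N$ modes can escape detection while its squared size is below about $\min\{1,(\log N)/n\}$. A random orientation within a mode of dimension $D$ reduces its squared correlation with $E(Y|Z)$ by the factor $1/D$. The lower bound superposes many such hidden components.

Assumption 2 is restrictive in high dimension. To remove it, define

$$\|w\|_\circ^2=|w|^2+\sup_{V}\frac1{D_V}\Big|\sum_iw_i\Phi_V(Z_i)\Big|^2,$$

where the supremum runs over all modes. Modify Algorithm 2 by minimizing $\|u-\mathbf 1\|_\circ$ and using $p=\min\{1,\|w\|_\circ^2/S^2\}$.

**Theorem 7 (Arbitrary covariate laws).** *Under Assumption 1 alone, the modified test has level $\alpha$ conditionally on $(\boldsymbol X,\boldsymbol Z)$. Under overlap $\eta$, it satisfies the conclusions of Theorem 3 with $C=C(\alpha,\beta,\eta)$ and with $r_n$ replaced by*

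- *$n^{-1/2}$, for $O(d)$ acting on the unit sphere of $\mathbb R^d$ with $d\ge5$;*
- *$(d/n)^{1/2}$, for coordinate flips acting on $\{0,1\}^d$.*

## 5 Examples

The constants above do not depend on the action, so $d$ may grow with $n$.

**Scenario I: rotations.** Let $O(d)$ act on the unit sphere, with $d\ge3$. The modes are the spaces of spherical harmonics, and degree $\ell$ has dimension at least $2\ell+1$. Thus $N(D)\le D$, and $\delta_n\asymp n^{-1/2}$ uniformly in $d$. This includes $d\gg n$.

**Scenario II: translations.** Let a torus act on itself. Each pair of opposite nonzero frequencies gives a two-dimensional mode, so $N(2)=\infty$. All three statements of Theorem 6 fail. Rotations therefore help on the ordinary sphere but not on the circle.

**Scenario III: binary covariates.** Relabel each coordinate of $\{0,1\}^d$ at random. There are $2^d$ types of dimension one. Theorem 3, and Theorem 4 with $D=1$, give

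$$\delta_n\asymp\min\{1,\sqrt{d/n}\}\qquad\text{when }d\ge21\log n.$$

If the coordinates are also randomly permuted, the modes have dimensions $\binom d\ell$ for $0\le\ell\le d$. Then $N(D)\le2D$ and $\delta_n\asymp n^{-1/2}$.

**Scenario IV: covariates with $q\ge3$ levels.** Relabel each coordinate of $\{1,\dots,q\}^d$ at random. Modes correspond to subsets $J$ of the coordinates and have dimension $(q-1)^{|J|}$. For $(q-1)^m\le D<(q-1)^{m+1}$ we have $N(D)\le(d+1)^m$, with equality when $m=1$. Since $m\le(q-1)^{m-1}$ for $m\ge1$,

$$r_n^2=\frac1n+\frac{\min\{n,\log(d+1)\}}{n(q-1)}.$$

Passing from two levels to three reduces the sample size needed for a small fixed effect from order $d$ to at most order $\log d$.

## 6 Conclusion

For a randomly oriented mechanism and a bounded covariate density, representation growth decides whether CI is testable. For binary variables with overlap, it also gives the detection radius up to a logarithm. Neither conditional law has to be estimable, and nearest neighbors do not have to be close.

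The guarantee is an average over orientations, so it does not protect against mechanisms that are aligned by design. The constants are conservative, and the optimization problems can be exponentially large. Closing the logarithmic gap, and finding the groups for which the rate can be attained in polynomial time, remain open.

# Supplementary Materials

## A Theoretical results

### A.1 Proof of Lemma 1

**Step 1: decomposition into modes.** The kernel $K(z,z')=E\,g(Rz)g(Rz')$ is positive semidefinite and $G$-invariant. It is also continuous. Indeed, $Rz\sim\mu$ for each $z$, so approximating $g$ in $L^2(\mu)$ by continuous functions approximates $K$ uniformly.

The integral operator of $K$ commutes with $G$. Its eigenspaces for positive eigenvalues are therefore finite orthogonal sums of modes. Since $\mu$ has full support, Mercer's theorem gives

$$K(z,z')=\sum_V\lambda_V\langle\Phi_V(z),\Phi_V(z')\rangle$$

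everywhere, where the sum runs over countably many modes determined by $g$. Setting $z=z'$ gives $\sum_V\lambda_VD_V=\|g\|_2^2\le1$. For fixed weights and points,

$$E_R\Big(\sum_iw_ig(RZ_i)\Big)^2=\sum_V\lambda_V\Big|\sum_iw_i\Phi_V(Z_i)\Big|^2.\tag{3}$$

Put $\Gamma(\Phi)=\sup_{\|w\|_*\le1}|\sum_iw_i\Phi(Z_i)|$. Because $R$ is independent of $(w,\boldsymbol Z)$, it suffices to prove

$$\{E\,\Gamma(\Phi)^2\}^{1/2}\le28\Lambda nr_n\sqrt D\tag{4}$$

for every type $\pi$, of dimension $D$, and every unit $\Phi\in\mathcal E_\pi$.

**Step 2: the mass removed by clipping.** For $T\ge0$ let

$$U_T=\sup_{|a|=1}\sum_i\big(|\langle a,\Phi(Z_i)\rangle|-T\big)_+.$$

We have $E\langle a,\Phi(Z)\rangle^2\le\Lambda$ and $(|y|-T)_+\le y^2/(4T)$. Each summand thus has mean at most $\min\{\sqrt\Lambda,\Lambda/(4T)\}$.

The map $y\mapsto(|y|-T)_+$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality [23, Lemma 6.3 and Theorem 4.12] each cost a factor two in root mean square. With independent signs $\epsilon_i$, the supremum of the centered sums therefore has root mean square at most $4\{E|\sum_i\epsilon_i\Phi(Z_i)|^2\}^{1/2}=4\sqrt{nD}$. Hence

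$$(EU_T^2)^{1/2}\le n\min\{\sqrt\Lambda,\Lambda/(4T)\}+4\sqrt{nD}.\tag{5}$$

**Step 3: one mode.** If $D$ is inactive, then $\Gamma(\Phi)\le U_0$. By (5), its root mean square is at most $n\sqrt\Lambda+4\sqrt{nD}$.

Suppose $D$ is active and $\Phi$ belongs to the chosen net. The length of a vector in $\mathbb R^D$ is at most twice its largest inner product with a point of a $1/2$-net. Definition (2) then gives

$$\Gamma(\Phi)\le2\big(\sqrt{nH_D}+U_{T_D}\big).$$

The map $\Phi\mapsto\{E\Gamma(\Phi)^2\}^{1/2}$ is a seminorm on $\mathcal E_\pi$, so its maximum on the unit sphere is at most twice its maximum on the net. By (5), every unit $\Phi$ satisfies

$$\{E\Gamma(\Phi)^2\}^{1/2}\le(4+\Lambda)\sqrt{nH_D}+16\sqrt{nD}.$$

In both cases the bound is at most $5\Lambda\sqrt{n\min\{n,H_D\}}+16\sqrt{nD}$. By (1), $\min\{n,H_D\}\le5nDr_n^2$ and $nr_n^2\ge1$. Since $5\sqrt5+16<28$, inequality (4) follows. ∎

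### A.2 Proof of Theorem 2

Let $g(z)=\int b(y)\,Q(dy\mid z)$. Given $(\boldsymbol X,\boldsymbol Z,R,w)$, the sum $S$ has mean $\sum_iw_ig(RZ_i)$ and variance at most $n\|w\|_*^2/4$. Lemma 1 gives

$$E(S/\|w\|_*)^2\le(28\Lambda nr_n)^2+n/4\le(30\Lambda nr_n)^2.$$

Markov's inequality proves the claim for Algorithms 1 and 2. A union bound proves it for Algorithm 3. ∎

### A.3 Proof of Theorem 3

We first show that noise is balanced.

**Lemma 8.** *Let $(\xi_i,Z_i)$ be i.i.d., with $|\xi_i|\le1$ and $E(\xi_i\mid Z_i)=0$. Under Assumption 2, $P(\|\xi\|_*>3\sqrt\Lambda\,t)\le e^{1-t}$ for all $t\ge1$.*

*Proof.* Take an active $D$ and $\varphi\in\mathcal A_D$. The variables $\xi_i[\varphi(Z_i)]_{T_D}$ are centered, are bounded by $T_D$, and have variance at most $\Lambda$. By Bernstein's inequality, outside an event of probability $2e^{-tH_D}$ their sum has absolute value at most

$$\sqrt{2n\Lambda tH_D}+\tfrac23T_DtH_D\le3\sqrt\Lambda\,t\sqrt{nH_D}.$$

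The exceptional probabilities add up to at most

$$\sum_{D\text{ active}}2\cdot25^DN(D)e^{-tH_D}\le2e^{-5(t-1)}\sum_{D\ge1}(25e^{-5})^D\le e^{1-t}.\qquad∎$$

Take $t=\log(4e/\beta)$ and $\kappa=3\sqrt\Lambda\,t/\eta$. Let $\Omega$ be the event that $\|u^{(x)}-\mathbf 1\|_*\le\kappa$ for both values of $x$. It depends only on $(\boldsymbol X,\boldsymbol Z)$.

The vector with entries $1\{X_i=x\}/P(X=x\mid Z=Z_i)$ competes in the minimization that defines $u^{(x)}$. After subtracting one, its entries are centered given $Z_i$ and bounded by $1/\eta$. Lemma 8 gives $P(\Omega^c)\le\beta/2$.

For each $x$,

$$\sum_iu_i^{(x)}Y_i=\sum_ig_x(RZ_i)+\sum_i(u_i^{(x)}-1)g_x(RZ_i)+\sum_iu_i^{(x)}\{Y_i-g_x(RZ_i)\}.\tag{6}$$

We bound the three terms in root mean square.

- The first differs from $n\int g_x(Rz)P_Z(dz)$ by at most $\sqrt n/2$.
- The second, multiplied by $1_\Omega$, is at most $28\Lambda\kappa nr_n$, by Lemma 1.
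- The third has conditionally independent centered summands, because $u^{(x)}_i=0$ unless $X_i=x$. Multiplied by $1_\Omega$, it is at most $(\kappa+1)\sqrt n/2$.

It follows that $E\{(\widehat\theta-\theta)^21_\Omega\}\le(60\Lambda\kappa r_n)^2$. So with probability at least $1-\beta$, the event $\Omega$ holds and $|\widehat\theta-\theta|\le60\Lambda\kappa r_n\sqrt{2/\beta}$.

On $\Omega$ we have $\|w\|_*\le2\kappa$, so the test rejects whenever $|\widehat\theta|\ge60\Lambda\kappa r_n/\sqrt\alpha$. Both claims follow with $C=60\Lambda\kappa(\alpha^{-1/2}+\sqrt{2/\beta})$. ∎

### A.4 Proof of Theorem 4

We construct a mixture of null models and a mixture of alternatives that are close in total variation. Code $X$ and $Y$ by $\pm1$. Put $L=\min\{n,\log N(D)\}$, which is at least $14\log n$ for large $n$.

**Step 1: hidden components.** By the pigeonhole principle there are $M=\lceil e^L/n\rceil$ mutually orthogonal modes of a common dimension $D'\le D$. Denote their bases by $\Phi_1,\dots,\Phi_M$.

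A *component* is a triple $\Theta=(k,a,a')$ with independent entries. Here $k$ is uniform on $\{1,\dots,M\}$, and $a,a'$ are uniform on the unit sphere of $\mathbb R^{D'}$. Set

$$h=\langle a,\Phi_k\rangle,\quad h'=\langle a',\Phi_k\rangle,\quad B^2=\min\{D,12\log n\},\quad \bar h=[h]_B/B,\quad \bar h'=[h']_B/B.$$

Then $\|h\|_2=1$ and $|h|\le\sqrt D$. For each $z$, the spherical cap bound gives $P(|h(z)|>y)\le2e^{-y^2/2}$. If $B^2=D$, clipping has no effect. Otherwise, integrating the tail gives $E(|h(z)|-B)_+^2\le4e^{-B^2/2}$. In both cases

$$\{E\|h-[h]_B\|_2^2\}^{1/2}\le2n^{-3},\tag{7}$$

and the same holds for $h'$.

Let $A\ge32$ be a constant depending on $\varepsilon$, to be chosen in Step 4. Put $s=\lceil An/L\rceil$ and $t=s^{-1/2}$, so that $A\le s\le2An/L$. Draw independent components $\Theta_1,\dots,\Theta_s$, and write $c_j=\bar h_j\bar h_j'$.

**Step 2: a family of experiments.** Fix switches $\omega_{ij}\in\{0,1\}$ for $i\le n$ and $j\le s$. Given the components, generate the observations independently as follows. Draw $Z_i\sim\mu$. Then draw independent pairs $(\zeta_{ij},\zeta'_{ij})\in\{\pm1\}^2$, for $j\le s$, with probabilities

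$$\tfrac14\Big[1+\omega_{ij}\{\zeta\bar h_j(Z_i)+\zeta'\bar h'_j(Z_i)\}+\zeta\zeta'c_j(Z_i)\Big].\tag{8}$$

Finally, draw $X_i$ and $Y_i$ independently, with means $\frac12\sin(t\sum_j\zeta_{ij})$ and $\frac12\sin(t\sum_j\zeta'_{ij})$.

*All switches equal to one.* Now (8) factorizes. Given the components, $X\perp\!\!\!\perp Y\mid Z$ with overlap $1/4$. Composing the $Y$-mechanism with $R$ applies an orthogonal matrix to each $a_j'$, which does not change the joint law of the components. The experiment is therefore a mixture of null models satisfying Assumption 1, and the test rejects with probability at most $\alpha$.

*All switches equal to zero.* Now each pair is symmetric under a joint sign change, so $E(X|Z)=E(Y|Z)=0$. Moreover,

$$E\big(e^{\mathrm it(\zeta_j\mp\zeta_j')}\mid Z=z\big)=\cos^2t\pm c_j(z)\sin^2t.$$

Put $\tau=\tan^2t$. The product formula for sines gives

$$\gamma(z):=E(XY\mid Z=z)=\frac{\cos^{2s}t}{4}\sum_{J\subseteq\{1,\dots,s\},\ |J|\text{ odd}}\tau^{|J|}\prod_{j\in J}c_j(z).\tag{9}$$

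Thus $X$ is a fair coin independent of $Z$, and $P(Y=1\mid X=\pm1,Z=z)=\{1\pm\gamma(z)\}/2$. The average effect is $\theta=\int\gamma\,d\mu$. Rotating both $a_j$ and $a_j'$ shows that the law of the function $\gamma$ is $G$-invariant. This experiment is therefore also a mixture of models satisfying Assumption 1.

**Step 3: the two mixtures are close.** Change a single switch $\omega_{ij}$, and condition on all components except $\Theta_j$. Write $E_j$ for expectation over $\Theta_j$.

For the other $n-1$ observations, define a reference law $P_{\rm ref}$ by deleting the $j$th term from both sums inside the sines. This law does not depend on $\Theta_j$. The deletion changes each of the four conditional probabilities of $(X,Y)$ by at most $t/2$, and all these probabilities are at least $1/16$. The $\chi^2$ divergence per observation is thus at most $16t^2$.

Let $\mathcal L$ be the likelihood ratio of these $n-1$ observations, given $\Theta_j$, with respect to $P_{\rm ref}$. It does not involve $\omega_{ij}$, and

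$$E_{\rm ref}\mathcal L=1,\qquad E_{\rm ref}\mathcal L^2\le e^{16n/s}\le e^{L/2}.\tag{10}$$

By (8), the switch changes the conditional probability of $(X_i,Y_i)=(x,y)$ by

$$\bar h_j(z)F(x,y,z)+\bar h_j'(z)F'(x,y,z).$$

The functions $F$ and $F'$ do not depend on $\Theta_j$, and each has absolute sum over $(x,y)$ at most one. The total variation distance caused by the switch is therefore at most

$$\tfrac12E_{\rm ref}\Big\{\|E_j(\mathcal L\bar h_j)\|_{L^1(\mu)}+\|E_j(\mathcal L\bar h_j')\|_{L^1(\mu)}\Big\}.\tag{11}$$

The function $E_j(\mathcal Lh_j\mid k_j=k)$ lies in the $k$th mode and has norm at most $E_j(\mathcal L\mid k_j=k)$. Orthogonality of the modes gives

$$\|E_j(\mathcal Lh_j)\|_2^2=\frac1{M^2}\sum_{k=1}^M\|E_j(\mathcal Lh_j\mid k_j=k)\|_2^2\le\frac{E_j\mathcal L^2}M,$$

and likewise for $h_j'$. By (7), (10) and $B\ge1$, the quantity (11) is at most

$$(e^{L/2}/M)^{1/2}+2n^{-3}\le(ne^{-L/2})^{1/2}+2n^{-3}\le3n^{-3}.$$

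Changing all $ns$ switches in turn moves the law of the data by at most $3s/n^2\le6A/n$. This is at most $\varepsilon/2$ for large $n$.

**Step 4: the effect is large.** Define

$$q(z,z')=E\,c_1(z)c_1(z')=E\big[\{E(\bar h(z)\bar h(z')\mid k)\}^2\big]\in[0,1],$$

and put $\sigma^2=\iint q\,d\mu\,d\mu=E(\int c_1\,d\mu)^2$.

The $c_j$ are independent, and each is centered because clipping is odd. Hence the variables $\int\prod_{j\in J}c_j\,d\mu$ are orthogonal for distinct nonempty $J$. Their second moments are $\iint q^{|J|}\le\sigma^2$.

Since $s\ge32$, we have $1/s\le\tau\le2/s$ and $\cos^{2s}t\ge1/4$. It follows that

$$E\Big(\sum_{|J|\ge3\text{ odd}}\tau^{|J|-1}\int\prod_{j\in J}c_j\,d\mu\Big)^2\le\frac{\sigma^2}{\tau^2}\sum_{m\ge3}\frac{(s\tau^2)^m}{m!}\le\frac{20\sigma^2}s.$$

By (7), $B^2\int c_j\,d\mu$ differs from $\langle a_j,a_j'\rangle$ by at most $4n^{-3}$ in root mean square. In particular $B^2\sigma\le2/\sqrt{D'}$. Integrating (9) now gives

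$$\theta=\frac{\tau\cos^{2s}t}{4B^2}\sqrt{\frac s{D'}}\,(W+\Delta),\qquad W=\sqrt{\frac{D'}s}\sum_{j=1}^s\langle a_j,a_j'\rangle,$$

where $(E\Delta^2)^{1/2}\le4\sqrt{sD'}\,n^{-3}+9/s$.

The variables $\sqrt{D'}\langle a_j,a_j'\rangle$ are i.i.d. and centered, with variance one and fourth moment at most three. The Berry–Esseen theorem gives $P(|W|\le\varepsilon/4)\le\varepsilon/4+C/\sqrt A$ for an absolute constant $C$.

Choose $A$, and then $n_0$, large in terms of $\varepsilon$. Then $|W+\Delta|\ge\varepsilon/8$ with probability at least $1-\varepsilon/2$. On that event,

$$|\theta|\ge\frac{\varepsilon}{128B^2\sqrt{sD}}\ge\frac c{\min\{D,\log n\}}\sqrt{\frac L{nD}}.\tag{12}$$

**Step 5: conclusion.** We may assume $\alpha+\varepsilon\le1$. By Steps 2 and 3, the average power over the second mixture is at most $\alpha+\varepsilon/2$. Suppose every model in it that satisfies (12) had power above $\alpha+\varepsilon$. The average would then exceed $(1-\varepsilon/2)(\alpha+\varepsilon)\ge\alpha+\varepsilon/2$, a contradiction. ∎

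### A.5 Proof of Theorem 5

The upper bound follows from Theorems 2 and 3. For the lower bound, take $\varepsilon=(1-\alpha-\beta)/2$.

Let $X$ and $Y$ be fair signs, jointly independent of $Z\sim\mu$, with correlation either $0$ or $\varepsilon/\sqrt n$. By Pinsker's inequality the two laws of the sample are within $\varepsilon$ in total variation. Hence $\delta_n\ge\varepsilon/\sqrt n$.

In the supremum in (1), terms with $D>n$ are at most $1/n$, and terms with $\log N(D)<14\log n$ are at most $14(\log n)/n$. By Theorem 4, every other term is at most $C\delta_n^2\log^2n$. Therefore $r_n\le C\delta_n\log n$. ∎

### A.6 Proof of Theorem 6

**Statements 1 and 2 are equivalent.** For every $D_0$, the supremum in (1) is at most $\max\{\log N(D_0)/n,\ 1/D_0\}$. So statement 1 implies $r_n\to0$, and hence $\delta_n\to0$. If some $N(D)$ is infinite, Theorem 4 gives $\delta_n\ge cD^{-3/2}$ for all large $n$.

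**Statement 1 implies statement 3.** Algorithm 3 has level $\alpha$ by Theorem 2. Fix a conditionally dependent law whose $Z$-density is bounded by some $\Lambda'$. By the $\pi$–$\lambda$ theorem, some pair $(a,b)=(a_j,b_j)$ satisfies

$$\nu:=E\{a(X,Z)\,\xi\}\ne0,\qquad\text{where }\xi=b(Y)-g(Z),\quad g(Z)=E\{b(Y)\mid Z\}.$$

Write $\boldsymbol a,\boldsymbol\xi,\boldsymbol g$ for the vectors of sample values. Put $w=w^{(j)}$ and $\kappa_n=r_n^{-1/2}$. Then $\kappa_n\to\infty$, $\kappa_n\le n^{1/4}$, and

$$S=\langle\boldsymbol a,\boldsymbol\xi\rangle-\langle\boldsymbol a-w,\boldsymbol\xi\rangle+\langle w,\boldsymbol g\rangle.$$

The first term is $n\nu+o_P(n)$ by the law of large numbers.

For the second term, the projection property shows that every $v$ with $\|v\|_*\le\kappa_n$ satisfies

$$\langle\boldsymbol a-w,v\rangle\le\langle\boldsymbol a-w,w\rangle\le|\boldsymbol a|^2/4\le n/4.$$

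The second term is therefore at most $n\|\boldsymbol\xi\|_*/(4\kappa_n)$ in absolute value. This is $o_P(n)$ by Lemma 8, applied with $\Lambda'$.

For the third term, first fix $\varphi\in\mathcal A_D$. For large $n$, $D$ is active and $T_D\ge\sqrt D\ge\sup|\varphi|$. Hence $|\sum_iw_i\varphi(Z_i)|\le\kappa_n\sqrt{nH_D}=o(n)$. These functions span a dense subspace of $L^2(\mu)$. Since $|w|\le|\boldsymbol a|\le\sqrt n$, replacing $g$ by a finite combination $g'$ of them changes the third term by at most $n\sqrt{\Lambda'}\|g-g'\|_2$ in mean absolute value. So the third term is $o_P(n)$.

We conclude that $S/n\to\nu$ in probability. Thus $p_j\le(30\Lambda nr_n\kappa_n/S)^2\to0$ in probability, and the power tends to one.

**Statement 3 implies statement 1.** Suppose some $N(D)$ is infinite. Then there are infinitely many orthogonal modes of a common dimension $D'$, with bases $\Phi_k$. Let $a,a'$ be independent uniform unit vectors, and put

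$$f_k=\langle a,\Phi_k\rangle/\sqrt{D'},\qquad g_k=\langle a',\Phi_k\rangle/\sqrt{D'}.$$

Consider the density $(1+xf_k(z))(1+yg_k(z))/4$ on $\{\pm1\}^2\times\mathcal Z$. As in Step 2 of Section A.4, averaging over $(a,a')$ gives a mixture of null models satisfying Assumption 1.

The unit ball of $L^\infty(\mu)$ is compact and metrizable in the weak-* topology. By orthogonality, $f_k$ and $g_k$ tend to zero in it. Along a subsequence, $(f_k,g_k,f_kg_k)$ therefore converges in law to $(0,0,\gamma)$ for some random $\gamma$. The integral $\int\gamma\,d\mu$ has the law of $\langle a,a'\rangle/D'$, so it is nonzero almost surely. Hence the density $(1+xy\gamma(z))/4$ is almost surely conditionally dependent.

For fixed $n$, the rejection probability is a weak-* continuous function of a uniformly bounded density. This is immediate for product test functions and extends to all tests by $L^1$ approximation, as in [3, Lemma 4.2]. The power averaged over $\gamma$ is therefore at most $\alpha$ for every $n$. Consistency and dominated convergence would make it tend to one, which is a contradiction. ∎

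### A.7 Proof of Theorem 7

Under $H_0$, identity (3) gives $E(S^2\mid\boldsymbol X,\boldsymbol Z)\le\|w\|_\circ^2$. This proves the level.

For the power, suppose that some $H\ge1$ satisfies

$$E\|\xi\|_\circ^2\le Hn\tag{13}$$

for all fixed points $Z_1,\dots,Z_n$ and all independent centered $\xi_i$ with $|\xi_i|\le1$. Comparison with inverse propensity weights, as in Section A.3, gives $E\|u^{(x)}-\mathbf 1\|_\circ^2\le Hn/\eta^2$. By (3) and (6),

$$E(\widehat\theta-\theta)^2\le\frac{CH}{\eta^2n},\qquad E\|w\|_\circ^2\le\frac{4Hn}{\eta^2}.$$

Markov's inequality then gives both conclusions at the rate $\sqrt{H/n}$. It remains to prove (13). Below, $C$ denotes absolute constants.

**The cube.** The modes are spanned by the $2^d$ characters, which take values $\pm1$. Hoeffding's inequality and a union bound give (13) with $H=Cd$.

**The sphere.** For each mode, $\langle\Phi_V(z),\Phi_V(z')\rangle/D_V=\psi_V(\langle z,z'\rangle)$ for a polynomial $\psi_V$ with $\psi_V(1)=1$. We first show that $\psi_V$ has total variation at most $C$ on $[-1,1]$.

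Since $d\ge5$, this kernel is positive semidefinite on the unit sphere of $\mathbb R^5$. By Schoenberg's theorem [24], $\psi_V$ is a convex combination of the normalized Gegenbauer polynomials $C_m^{3/2}/C_m^{3/2}(1)$. For $m\ge1$ and $0\le\vartheta\le\pi/2$, these satisfy [25, (4.7.3), (4.7.14), (7.33.6)]

$$C_m^{3/2}(1)=\binom{m+2}2,\qquad(C_m^{3/2})'=3C_{m-1}^{5/2},\qquad|C_{m-1}^{5/2}(\cos\vartheta)|\le\frac{Cm^4}{(1+m\vartheta)^{5/2}}.$$

By parity, each normalized polynomial has total variation at most

$$Cm^2\int_0^{\pi/2}\frac{\vartheta\,d\vartheta}{(1+m\vartheta)^{5/2}}\le C\int_0^\infty\frac{y\,dy}{(1+y)^{5/2}}<\infty.$$

Now order the pairs $i<j$ by $\langle Z_i,Z_j\rangle$. Let $S_m$ be the sum of $\xi_i\xi_j$ over the first $m$ pairs. Summation by parts gives

$$\|\xi\|_\circ^2\le2n+C\max_m|S_m|.\tag{14}$$

For any set $I$ of pairs, $E(\sum_I\xi_i\xi_j)^4\le C|I|^2$. Indeed, four pairs contribute to this expectation only if each of their indices occurs at least twice. They then involve at most four indices, all covered by two of the pairs, which leaves at most $C|I|^2$ choices.

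For $n\ge2$, let $2^J$ be the least power of two that is at least $\binom n2$. Each initial segment of the ordering is a disjoint union of dyadic intervals, with at most one of each length. Therefore

$$\big(E\max_m|S_m|^4\big)^{1/4}\le\sum_{l=0}^J\big(2^l\cdot C\,4^{J-l}\big)^{1/4}\le C\,2^{J/2}\le Cn.$$

Together with (14), this proves (13) with an absolute constant $H$. ∎
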